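# Tightness of μ-subenergy αBB underestimators over sub-optimal boxes: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Kazazakis and Adjiman underestimate a $C^2$ function by applying αBB to its μ-subenergy transform and mapping the result back. Their main theorem states that, given exact eigenvalue bounds, the maximum separation distance of this underestimator can be made arbitrarily small over sub-optimal domains. We show that the theorem cannot be proved as stated: it fails on every sub-optimal box over which the function is non-convex. We then give a short proof of a corrected statement. On sub-optimal boxes and with exact eigenvalue bounds, the separation distance in the transformed space decays exponentially in μ, and the lower bound in the original space is within $(2\ln\mu+O(1))/\mu$ of the minimum over the box. This rate is attained. Under the same assumptions, the separation distance in the original space converges to the difference between the maximum and the minimum of the function over the box.

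**Keywords** αBB · Subenergy · Underestimator · Separation distance · Counterexample

## 1 Introduction

We consider the problem

$$P:\quad \min_{x\in X_0} f(x), \tag{1}$$

where $X_0\subset\mathbb R^N$ is a compact box and $f$ is $C^2$ in a neighbourhood of $X_0$. A branch-and-bound algorithm for $P$ discards, or *fathoms*, a sub-box $X$ once it has a lower bound for $f$ on $X$ that exceeds the best known objective value $f^*$. Such bounds usually come from minimising a convex underestimator of $f$.

The αBB method [1,2,10] builds such an underestimator for any $C^2$ function by adding a quadratic perturbation whose size is set by the eigenvalues of the Hessian. Another line of work composes $f$ with a monotone function, as in the $r$-convexity of Avriel [3] and the relaxations of convex-transformable functions of Khajavirad et al. [8]. Convexity may also be abandoned, as in the cubic underestimator of Kumar and Bajaj [9].

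Kazazakis and Adjiman [7] (see also [6]) combine αBB with a monotone transformation. They map $f$ to its *μ-subenergy function* $S$, a variant of the function of Cetin et al. [4]. They then construct an αBB underestimator of $S$ and invert the transformation, which yields an underestimator $U$ of $f$. Their main result is the following.

**Claim** ([7, Theorem 8]) *Suppose that eigenvalue bounds are exact and that $f\ge f_1>f^*$ on the domain of underestimation. Then for every $\epsilon_f>0$ there is a value of μ for which $\max(f-U)\le\epsilon_f$.*

Our aim was a simpler proof of this Claim at full strength. **No such proof exists, because the Claim is false.** We prove the following instead, for any box on which $f\ge f_1>f^*$ and with exact eigenvalue bounds.

1. The conclusion of the Claim holds if and only if $f$ is already convex on the box (Theorem 1 and Corollary 2).
2. As $\mu\to\infty$, the αBB underestimator of $S$ becomes arbitrarily tight, and $\min U\to\min f$ at an explicit rate (Theorem 2). The second property is the one needed for fathoming.
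3. In the same limit, $\max(f-U)\to\max f-\min f$ (Theorem 3).

The second statement follows from a single estimate of the Hessian of $S$. This estimate also replaces the limit calculations in [7, Theorems 6 and 7, Corollary 4, Lemma 3].

No result of [7] is assumed, although the construction and the derivative formulas, which we rederive, are theirs. Our other tools are classical: the composition rule for convex functions [11, Theorem 5.1], the αBB separation bound [2], and the observation, familiar from Laplace's method [5], that polynomial factors disappear under $\mu^{-1}\ln(\cdot)$. We are not aware of an earlier correction or alternative proof of the Claim.

Sect. 2 introduces the construction and refutes the Claim. Sect. 3 bounds the derivatives of $S$, and Sect. 4 proves the corrected results. Sect. 5 contains examples, and Sect. 6 concludes.

## 2 Dependence of the separation distance on non-convexity

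### 2.1 Preliminaries

Fix $f_1>f^*$, and put $c=f_1-f^*$ and $X_1=\{x\in X_0: f(x)\ge f_1\}$.

**Definition 1** A *sub-optimal box* is a box $X=[x^L,x^U]\subseteq X_1$ with $x_i^L<x_i^U$ for all $i$. (Fixed variables are eliminated beforehand.)

Throughout, $X$ is a sub-optimal box. We write $f^m$ and $f^M$ for the minimum and maximum of $f$ over $X$, and $x^m$ for a minimiser.

For $\mu>0$, define

$$u(x)=e^{-\mu(f(x)-f^*)},\qquad S(x)=-\ln\bigl(1+u(x)\bigr)<0. \tag{2}$$

Then $f=\psi\circ S$, where the reverse transformation $\psi$ is given for $s<0$ by

$$\psi(s)=f^*-\frac1\mu\ln\bigl(e^{-s}-1\bigr),\qquad \psi'(s)=\frac{1}{\mu(1-e^{s})}. \tag{3}$$

Since $\psi'$ is positive and increasing, $\psi$ is increasing and convex.

Given $\alpha_1,\dots,\alpha_N\ge0$, which may depend on μ, set

$$L_S(x)=S(x)-\sum_{i=1}^N\alpha_i(x_i-x_i^L)(x_i^U-x_i),\qquad U=\psi\circ L_S. \tag{4}$$

On $X$ we have $L_S\le S<0$, so $U$ is well defined and $U\le f$. The two maximum separation distances are

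$$d_S=\max_X\,(S-L_S),\qquad d_f=\max_X\,(f-U).$$

Let $\bar\alpha=\max\{0,-\tfrac12\min_{x\in X}\lambda_{\min}(\nabla^2S(x))\}$. We use two properties of the vector $\alpha$:

- **(C)** $L_S$ is convex on $X$.
- **(E)** $\alpha_i\le\bar\alpha$ for all $i$.

Property (C) is required of every αBB underestimator. Property (E) holds when the $\alpha_i$ are calculated from exact eigenvalue bounds, as assumed in [7, Sect. 4.1]. The choice $\alpha_1=\dots=\alpha_N=\bar\alpha$ has both properties, because then $\nabla^2L_S=\nabla^2S+2\bar\alpha I\succeq0$. For $N=1$ it is the only choice that has both.

### 2.2 Motivation

Consider

$$f(x)=-x^2,\qquad X_0=[-2,2],\qquad f^*=-4,\qquad f_1=-1. \tag{5}$$

Here $f^*$ is the global minimum, and $X_1=[-1,1]$ is itself a box. Take $X=X_1$. By (C),

$$L_S(0)\le\tfrac12\bigl(L_S(-1)+L_S(1)\bigr)=S(1).$$

Applying $\psi$ gives $U(0)\le f(1)=-1$, whereas $f(0)=0$. Thus $d_f\ge1$ for every $\mu>0$, and the Claim fails for every $\epsilon_f<1$.

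The same obstruction is present for every non-convex function.

**Theorem 1** *If (C) holds, then $U$ is convex on $X$ and*

$$d_f\ \ge\ \gamma:=\max_{x,y\in X,\ \theta\in[0,1]}\Bigl[f\bigl(\theta x+(1-\theta)y\bigr)-\theta f(x)-(1-\theta)f(y)\Bigr]. \tag{6}$$

*The number $\gamma$ does not depend on μ, and it is positive whenever $f$ is non-convex on $X$.*

*Proof* Let $z=\theta x+(1-\theta)y$. Since $L_S$ is convex, $\psi$ is increasing and convex, and $U\le f$,

$$U(z)\le\psi\bigl(\theta L_S(x)+(1-\theta)L_S(y)\bigr)\le\theta U(x)+(1-\theta)U(y)\le\theta f(x)+(1-\theta)f(y).$$

This shows that $U$ is convex, and subtracting from $f(z)$ gives (6). Finally, $\gamma\le0$ is the definition of convexity of $f$ on $X$. □

**Remark 1** The proof uses only that $L_S$ is convex and that $L_S\le S$ on $X$. The Claim therefore cannot be repaired by another rule for $\alpha$, by building $L_S$ over a larger box, or by substituting any other convex relaxation of $S$.

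## 3 Derivatives of the μ-subenergy function

We use the Euclidean norm for vectors and the spectral norm for matrices. Let

$$G=\max_{X_0}\|\nabla f\|,\qquad H=\max_{X_0}\|\nabla^2f\|,\qquad D=\operatorname{diam}X_0.$$

**Lemma 1** *For all $\mu>0$ and $x\in X_0$,*

$$\|\nabla S(x)\|\le\mu G\,u(x),\qquad \|\nabla^2S(x)\|\le(\mu H+\mu^2G^2)\,u(x). \tag{7}$$

*Proof* Since $\nabla u=-\mu u\nabla f$, the chain rule gives

$$\nabla S=\frac{\mu u}{1+u}\nabla f,\qquad \nabla^2S=\frac{\mu u}{1+u}\nabla^2f-\frac{\mu^2u}{(1+u)^2}\nabla f\,\nabla f^{\mathsf T}. \tag{8}$$

Take norms and use $1+u\ge1$. □

**Remark 2** On $X_1$ we have $u\le e^{-\mu c}$. Hence the gradient of $S$ and all eigenvalues of its Hessian tend to zero as $\mu\to\infty$, uniformly on $X_1$. This proves Theorems 6 and 7 of [7], with a rate.

## 4 Tightness of the relaxation with exact eigenvalue bounds

### 4.1 Properties of the lower bound

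Define the polynomial

$$K(\mu)=1+\frac{D^2}{8}\bigl(\mu H+\mu^2G^2\bigr),$$

which does not depend on the box $X$. The next theorem is our replacement for the Claim.

**Theorem 2** *Let $X$ be a sub-optimal box and let (E) hold. Then*

$$d_S\le\bigl(K(\mu)-1\bigr)e^{-\mu c}. \tag{9}$$

*If also $K(\mu)\le e^{\mu c}$, which is true for all sufficiently large μ, then*

$$f^m-\frac{\ln\bigl(2K(\mu)\bigr)}{\mu}\ \le\ \min_XU\ \le\ f^m. \tag{10}$$

*In particular, $d_S\to0$ and $\min_XU\to f^m$ as $\mu\to\infty$.*

*Proof* Write $K=K(\mu)$ and $u_m=e^{-\mu(f^m-f^*)}$, so that $u\le u_m\le e^{-\mu c}$ on $X$. By (E) and Lemma 1, $\alpha_i\le\frac12(\mu H+\mu^2G^2)u_m$. Moreover,

$$\sum_i(x_i-x_i^L)(x_i^U-x_i)\le\frac14\sum_i(x_i^U-x_i^L)^2\le\frac{D^2}{4}.$$

Hence $S-L_S\le(K-1)u_m$ on $X$, which gives (9). Adding the inequality $-S=\ln(1+u)\le u_m$, we obtain

$$0<-L_S\le Ku_m.$$

If $K\le e^{\mu c}$, then $Ku_m\le1$. Since $e^t-1\le2t$ for $t\in[0,1]$, at every point of $X$ we have

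$$U=f^*-\frac1\mu\ln\bigl(e^{-L_S}-1\bigr)\ \ge\ f^*-\frac1\mu\ln(2Ku_m)=f^m-\frac{\ln(2K)}{\mu}.$$

The upper bound in (10) follows from $U\le f$. □

**Corollary 1** *Fix any μ with $2K(\mu)<e^{\mu c}$. Under (E), every sub-optimal box satisfies $\min_XU>f^*$, and so may be fathomed without branching.*

*Proof* By (10), $\min_XU>f^m-c\ge f^*$. □

### 4.2 Properties of the separation distance

Theorem 2 controls the minimum of $U$. We now show that $U$ approaches this same value throughout the interior of the box.

**Theorem 3** *Let $X$ be a sub-optimal box, and let (C) and (E) hold for every μ. Then, as $\mu\to\infty$, $U(x)\to f^m$ at every interior point $x$ of $X$, and*

$$\lim_{\mu\to\infty}d_f=f^M-f^m. \tag{11}$$

*Proof* An interior point can be written as $x=\theta x^m+(1-\theta)y$, with $y\in X$ and $\theta\in(0,1)$ independent of μ. Let $u_m=e^{-\mu(f^m-f^*)}\le1$. Using (C), $L_S(y)<0$, and $\ln(1+t)\ge t/2$ on $[0,1]$, we get

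$$L_S(x)\le\theta L_S(x^m)\le\theta S(x^m)=-\theta\ln(1+u_m)\le-\tfrac12\theta u_m.$$

Therefore $e^{-L_S(x)}-1\ge\frac12\theta u_m$, that is,

$$U(x)\le f^m+\frac{\ln(2/\theta)}{\mu}.$$

Together with (10), this gives $U(x)\to f^m$.

It follows that $\liminf d_f\ge f(x)-f^m$ for every interior $x$. By continuity of $f$, $\liminf d_f\ge f^M-f^m$. Conversely, (10) gives $d_f\le f^M-f^m+\mu^{-1}\ln(2K(\mu))$ for large μ. This proves (11). □

**Remark 3** The error in the published proof is in [7, Eq. (33)]. There the ratio

$$\frac{e^{-L_S(x)}-1}{e^{-S(x)}-1}$$

is replaced by 1 in the limit, on the grounds that $S-L_S\to0$. However, its numerator and denominator both tend to zero. By (3), the ratio equals $e^{\mu(f(x)-U(x))}$. By Theorem 3, it grows exponentially at every interior point where $f(x)>f^m$.

We can now determine exactly when the conclusion of the Claim is true.

**Corollary 2** *Let $X$ be a sub-optimal box, and let (C) and (E) hold for every μ. Then $\inf_{\mu>0}d_f=0$ if and only if $f$ is convex on $X$.*

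*Proof* If $f$ is non-convex, Theorem 1 gives $\inf_\mu d_f\ge\gamma>0$.

If $f$ is convex, then (8) and $u/(1+u)^2\le\frac14$ give $\nabla^2S\succeq-\frac14\mu^2G^2I$. Hence $\bar\alpha\le\mu^2G^2/8$ and $S-L_S\le\mu^2G^2D^2/32$. By the convexity of $\psi$ and the identity $\psi'(S)=(1+1/u)/\mu$,

$$f-U\le\psi'(S)\,(S-L_S)\le\frac{\mu G^2D^2}{32}\Bigl(1+e^{\mu(f^M-f^*)}\Bigr).$$

The right-hand side tends to zero as $\mu\to0$. □

In [7], a function known to be convex is assigned $d_f=0$ by definition. The equivalence in Corollary 2 is the same under that convention.

## 5 Illustrative examples

We first return to example (5) to show that the rate in Theorem 2 is attained. Here $f^m=-1$, $u_m=e^{-3\mu}$ and $K(\mu)=1+4\mu+32\mu^2$. By (8),

$$S''(1)=-\frac{2\mu u_m}{1+u_m}-\frac{4\mu^2u_m}{(1+u_m)^2}\le-\mu^2u_m.$$

Thus $\bar\alpha\ge\frac12\mu^2u_m$. With $\alpha=\bar\alpha$ we have

$$e^{-L_S(0)}-1\ge-L_S(0)\ge\bar\alpha\ge\tfrac12\mu^2u_m,$$

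so $U(0)\le f^m-\mu^{-1}\ln(\mu^2/2)$. Combining this with (10), for large μ,

$$\frac{\ln(\mu^2/2)}{\mu}\ \le\ f^m-\min_XU\ \le\ \frac{\ln(2+8\mu+64\mu^2)}{\mu}.$$

Both outer expressions are $(2\ln\mu+O(1))/\mu$. Neither the order nor the leading constant in (10) can therefore be improved in general.

The two notions of tightness also differ in the example of [7, Sect. 5], where $f(x)=\sin(5x)+x^2+2$, $X=[-2,-1]$, $f^*=1.09$ and $\mu=10$. We use the rounded values reported there, for illustration only. The lower bound improves from 0.54 with classical αBB to 3.00 with the transformation, against $f^m\approx3.28$. However, the reported $\alpha=1.79\cdot10^{-8}$ gives

$$U(-1.99)\le1.09-\tfrac1{10}\ln(0.0099\,\alpha)\approx3.34,\qquad\text{whereas}\qquad f(-1.99)\approx6.46.$$

The maximum separation distance thus exceeds 3.1, which is larger than the classical αBB value of $10.99/4\approx2.75$.

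## 6 Conclusions

The reverse μ-subenergy transformation is increasing and convex, so it maps convex underestimators to convex underestimators. These cannot approximate a non-convex function uniformly, and Theorem 8 of [7] is therefore false as stated.

The fathoming property that motivated that theorem does hold. With exact eigenvalue bounds, the lower bound on a sub-optimal box converges to the minimum over that box, and one sufficiently large μ suffices to fathom every box on which $f\ge f_1$. As in [7], these results assume exact eigenvalue bounds and do not provide a way to compute them.
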